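\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hpi}{\widehat{\boldsymbol{\pi}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hq}{\widehat{q}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Martingale Characterization in Risk-sensitive q-Learning\\ via a Pathwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Jia (arXiv:2404.12598), which characterizes the optimal value function and q-function of continuous-time risk-sensitive reinforcement learning by a martingale condition with a quadratic variation penalty. If the entropy bonus is replaced by the cross-entropy against the candidate policy, then all policies have the same value. The replacement cannot decrease the reward on any path, and it leaves the reward of the candidate unchanged. Hence the candidate is optimal. The argument needs no martingale optimality principle, Doob--Meyer decomposition or stopping-time argument, and it treats both signs of the risk sensitivity coefficient at once. It also yields an exact formula for the suboptimality of any policy.
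\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} risk-sensitive control, q-learning, martingale characterization, quadratic variation, cross-entropy}

\section{Introduction}

In continuous-time reinforcement learning (RL), the agent observes states, actions and rewards but does not know the coefficients that generate them. A useful optimality criterion must therefore be phrased in terms of observations. For the expected total reward, \citet{jz23} found such a criterion: a process built from a candidate value function and a candidate q-function should be a martingale. \citet[Theorem 2]{jia24} extended it to the exponential objective, where the process acquires a quadratic variation (QV) term. That theorem is the basis of risk-sensitive q-learning.

Its substantial half is that the martingale condition implies optimality. The proof in \citet{jia24} first identifies the q-function by importing a localization and contradiction argument from \citet[Theorem 6]{jz23}. It then calls a verification theorem (Theorem 1 there), which recovers the Hamilton--Jacobi--Bellman equation as a small-time limit and uses an entropy maximization lemma (Lemma 3) to produce a supermartingale for each competing policy. Optimality follows from a martingale optimality principle (Lemma 1). That principle rests in turn on Lemma 2, which carries sub- and supermartingales through the exponential by the Doob--Meyer decomposition, according to the sign of the risk sensitivity coefficient $\epsilon$.

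I replace those four statements by one identity between random variables. Let $\hJ$ be the candidate value function and let $R^{\bpi}$ be the regularized total reward of a policy $\bpi$. Then
\[
R^{\bpi}+\lambda K^{\bpi}=\hJ(t,x)+\tilde N_T-\frac{\epsilon}{2}\langle\tilde N\rangle(T).
\]
Here $\lambda$ is the temperature, $\tilde N$ is a stochastic integral, and $K^{\bpi}\geq0$ is the accumulated Kullback--Leibler (KL) divergence of $\bpi$ from the candidate policy. By Novikov's criterion, the right-hand side has certainty equivalent $\hJ(t,x)$ under every policy. Verification thus reduces to the fact that a larger reward has a larger certainty equivalent.

I also replace the imported identification argument by one weak limit at the initial time. This limit uses only the law of the earliest actions, so it covers the sampling model of \citet{jia24} and sampling on a time grid together.

\subsection*{Related literature}

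The exploratory formulation is due to \citet{wzz20}, and the link between exponential objectives and QV penalties to \citet{skiadas03}. Drawing an independent action at every instant raises measurability problems \citep{stz24,bt24}. Recent work therefore defines values through the exploratory dynamics and collects data on a grid \citep{erratum,joz25,abcp26}.

The ingredients of the proof have precedents. For risk-neutral objectives, the suboptimality of a policy is known to be an expected accumulated KL divergence; see \citet[Lemma 26]{mei20} in discrete time and \citet[Appendix C.2]{zty23} for diffusions. \citet{bhyz26} use such a formula for verification and uniqueness in mean-field control. Writing the reward as a log-policy plus a telescoping term is potential-based shaping \citep{nhr99,ccs21}. Factoring an exponential utility into a stochastic exponential and a monotone process is familiar from \citet{him05}.

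The closest computation is in the proof of the ergodic Theorem 3 of \citet{jia24}, which also extracts a stochastic exponential from the reward. There the remainder is a sampled log-likelihood ratio, which has no sign and is handled through Lemmas 2 and 3 and H\"older's inequality. Here the action is averaged first, so the remainder has a sign on each path and can be dropped. The easy half of the theorem, and the observation that a finite-variation martingale must vanish, are taken from \citet{jz23} and \citet{jia24}.

Later martingale characterizations concern different problems. \citet{xie25} places the entropy outside the risk measure and augments the state. \citet{abcp26} treat nonsmooth risk-neutral values, with uncontrolled volatility, by backward stochastic differential equations.

\subsection*{Structure of the paper}

Section \ref{sec:setup} fixes the model. Section \ref{sec:q} states the pathwise identity and the theorem. Section \ref{sec:ext} gives the suboptimality formula, and Section \ref{sec:disc} comments on the scope of the argument. Appendix \ref{app:ex} explains two conventions through examples. The proofs are in Appendix \ref{app:proof} and do not depend on those examples.

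\section{Problem Formulation}\label{sec:setup}

I write $A\circ B$ for the inner product of two vectors or matrices, and $\langle Y\rangle(s)$ for the QV of $Y$ from its initial time to $s$. The action set is $\A\subset\R^m$, and $\dd a$ is Lebesgue measure, or counting measure if $\A$ is finite. The constants $T>0$, $\lambda>0$ and $\epsilon\neq0$ are fixed. Growth bounds are uniform in time.

\subsection{Model-based formulation}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\f,\p;\{\f_s\}_{s\geq0})$. A progressively measurable $\A$-valued process $\{a_s\}$ drives an $\R^d$-valued state by
\begin{equation}\label{eq:state}
\dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s,\quad s\in[t,T],\qquad X_t=x.
\end{equation}
The running reward is $r(s,x,a)$ and the terminal reward is $h(x)$. The standing assumption is that of \citet{jia24}.

\begin{assumption}\label{ass}
The functions $b,\sigma,r,h$ are continuous. Uniformly in $(t,a)$, the coefficients $b,\sigma$ are Lipschitz in $x$ and satisfy $|b|+|\sigma|\leq C(1+|x|)$. The rewards $r$ and $h$ grow at most polynomially in $(x,a)$ and $x$, respectively.
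\end{assumption}

A random reward $Y$ is ranked by its certainty equivalent
\[
\rho(Y)=\frac1\epsilon\log\E\big[e^{\epsilon Y}\big]\in[-\infty,\infty].
\]
For either sign of $\epsilon$, $Y\leq Y'$ almost surely implies $\rho(Y)\leq\rho(Y')$.

\subsection{Exploratory formulation}

A policy $\bpi$ assigns to each $(t,x)$ a probability density $\bpi(\cdot|t,x)$ on $\A$. For a function $f(t,x,a)$, put $f^{\bpi}(t,x)=\int_\A f(t,x,a)\bpi(a|t,x)\dd a$. The exploratory state solves
\begin{equation}\label{eq:expl}
\dd\tilde X_s=b^{\bpi}(s,\tilde X_s)\dd s+\tilde\sigma(s,\tilde X_s)\dd B_s,\qquad \tilde X_t=x,\qquad \tilde\sigma\tilde\sigma^\top=(\sigma\sigma^\top)^{\bpi},
\end{equation}
where $B$ is a Brownian motion.

\begin{definition}\label{def:adm}
The set $\bPi$ of admissible policies consists of those $\bpi$ for which
\begin{enumerate}
\item[(i)] $\bpi$ is jointly measurable and each $\bpi(\cdot|t,x)$ has support $\A$;
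\item[(ii)] from every $(t,x)$, equation \eqref{eq:expl} has a weak solution, unique in law;
\item[(iii)] $|r-\lambda\log\bpi|^{\bpi}(t,x)$ grows at most polynomially in $x$;
\item[(iv)] the map $(t,x)\mapsto\bpi(\cdot|t,x)\in L^1(\A)$ is continuous, and uniformly Lipschitz in $x$.
\end{enumerate}
\end{definition}

The regularized total reward and the value of $\bpi\in\bPi$ are
\begin{equation}\label{eq:value}
R^{\bpi}=\int_t^T(r-\lambda\log\bpi)^{\bpi}(s,\tilde X_s)\dd s+h(\tilde X_T),\qquad J(t,x;\bpi)=\rho(R^{\bpi}).
\end{equation}
The optimal value function is $J^*=\sup_{\bpi\in\bPi}J(\cdot,\cdot;\bpi)$. \citet{jia24} displays the objective with sampled actions and evaluates it by integrating them out. Formula \eqref{eq:value} is the integrated form; see Appendix \ref{app:avg}.

The martingale condition concerns observed trajectories, of which I need only one property.

\begin{definition}\label{def:sample}
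A sample of $\bpi\in\bPi$ from $(t,x)$, $t<T$, is a pair $(X,a)$ satisfying \eqref{eq:state} such that $a_s$ converges in distribution to $\bpi(\cdot|t,x)$ as $s\downarrow t$.
\end{definition}

This includes the trajectories of \citet{jia24}, in which $a_s$ has conditional density $\bpi(\cdot|s,X_s)$ given $X_s$. Indeed, $a_s$ then has density $\E[\bpi(\cdot|s,X_s)]$, which tends to $\bpi(\cdot|t,x)$ in $L^1(\A)$ by Definition \ref{def:adm}(iv) and bounded convergence. It also includes sampling on any grid, where the first action is drawn from $\bpi(\cdot|t,x)$ and held for a positive time.

\section{Risk-sensitive q-Learning}\label{sec:q}

\subsection{The q-function and a pathwise identity}

For $V\in C^{1,2}([0,T)\times\R^d)$, define the following function of $(t,x,a)$:
\begin{equation}\label{eq:H}
\mathcal HV=\frac{\partial V}{\partial t}+b\circ\frac{\partial V}{\partial x}+\frac12\sigma\sigma^\top\circ\frac{\partial^2V}{\partial x^2}+\frac\epsilon2\Big|\sigma^\top\frac{\partial V}{\partial x}\Big|^2.
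\end{equation}
As in \citet{jia24}, the optimal q-function is by definition $q^*=r+\mathcal HJ^*$. Equalities between q-functions are meant for $t<T$, and at $t=T$ by continuous extension.

\begin{definition}
A candidate pair consists of $\hJ\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$, with derivatives of polynomial growth, and a continuous $\hq:[0,T]\times\R^d\times\A\to\R$, such that for all $(t,x)$,
\[
\hJ(T,x)=h(x),\qquad\int_\A\exp\Big\{\frac1\lambda\hq(t,x,a)\Big\}\dd a=1.
\]
Its candidate policy is $\hpi=\exp\{\hq/\lambda\}$.
\end{definition}

Along the exploratory state of $\bpi\in\bPi$ started from $(t,x)$, set
\[
\tilde N_s=\int_t^s\Big(\tilde\sigma^\top\frac{\partial\hJ}{\partial x}\Big)(u,\tilde X_u)\circ\dd B_u,\qquad
K^{\bpi}=\int_t^T\Big(\log\frac{\bpi}{\hpi}\Big)^{\bpi}(s,\tilde X_s)\dd s.
\]
Thus $\langle\tilde N\rangle$ is the QV of the value process $\hJ(\cdot,\tilde X)$. The sum $R^{\bpi}+\lambda K^{\bpi}$ is the total reward with the bonus $-\lambda\log\bpi$ replaced by $-\lambda\log\hpi$.

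\begin{proposition}\label{prop}
If a candidate pair satisfies $\hq=r+\mathcal H\hJ$, then for every $\bpi\in\bPi$ and every $(t,x)$, almost surely $0\leq K^{\bpi}<\infty$ and
\begin{equation}\label{eq:path}
R^{\bpi}+\lambda K^{\bpi}=\hJ(t,x)+\tilde N_T-\frac\epsilon2\langle\tilde N\rangle(T).
\end{equation}
\end{proposition}

\subsection{Martingale characterization of optimality}

\begin{theorem}[{\citealp[Theorem 2]{jia24}}]\label{thm}
Let $(\hJ,\hq)$ be a candidate pair. For $(X,a)$ satisfying \eqref{eq:state}, put
\[
M_s=\hJ(s,X_s)+\int_t^s(r-\hq)(u,X_u,a_u)\dd u+\frac\epsilon2\big\langle\hJ(\cdot,X)\big\rangle(s),\qquad s\in[t,T].
\]
\begin{enumerate}
\item[(i)] If $\hJ=J^*$ and $\hq=q^*$, then $M$ is an $(\{\f_s\}_{s\geq t},\p)$-martingale along every sample of every $\bpi\in\bPi$, from every $(t,x)$.
\item[(ii)] Assume that
\begin{equation}\label{eq:nov}
\E\Big[e^{\frac{\epsilon^2}{2}\langle\hJ(\cdot,\tilde X)\rangle(T)}\Big]<\infty\quad\text{for every }\bpi\in\bPi\text{ and every }(t,x).
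\end{equation}
Suppose that one policy in $\bPi$ has, from each $(t,x)\in[0,T)\times\R^d$, a sample along which $M$ is a martingale. Then $\hq=r+\mathcal H\hJ$ and $J^*\leq\hJ$. Provided $\hpi$ is admissible, it is optimal, $\hJ=J^*$ and $\hq=q^*$.
\end{enumerate}
\end{theorem}

The admissibility of $\hpi$ is implicit in \citet{jia24}: the statement there calls $\hpi$ the optimal policy, and the proof applies \eqref{eq:nov} to it. I spell it out because even the equality $\hJ=J^*$ can fail without it, as Appendix \ref{app:adm} shows.

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{thm} discards the term $\lambda K^{\bpi}$ in \eqref{eq:path}. Keeping it gives the risk-sensitive counterpart of the KL formulas mentioned in the introduction.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem \ref{thm}(ii), with $\hpi\in\bPi$. For $\bpi\in\bPi$, let $\mathbb Q$ be the probability measure with density $\exp\{\epsilon\tilde N_T-\frac{\epsilon^2}{2}\langle\tilde N\rangle(T)\}$. Then
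\begin{equation}\label{eq:gap}
J^*(t,x)-J(t,x;\bpi)=-\frac1\epsilon\log\E^{\mathbb Q}\big[e^{-\epsilon\lambda K^{\bpi}}\big].
\end{equation}
If this gap is zero and $t<T$, then $\bpi(\cdot|t,x)=\hpi(\cdot|t,x)$ almost everywhere on $\A$. In particular, the optimal policy is unique before time $T$.
\end{corollary}

\section{Discussions}\label{sec:disc}

The proof separates the roles of the hypotheses. The martingale condition and the full support of the behavior policy give the pointwise relation $\hq=r+\mathcal H\hJ$. The normalization of $\hq$ makes $K^{\bpi}$ nonnegative. Condition \eqref{eq:nov} is used once, to give a stochastic exponential mean one, and any other criterion with that effect may be substituted for it.

I have treated the finite-horizon characterization only. The ergodic version in \citet{jia24} and the convergence analysis for Merton's problem are separate results and are not reproved here.

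\appendix

\section{Examples on the Conventions}\label{app:ex}

\subsection{Sampled and averaged rewards}\label{app:avg}

The averaged objective \eqref{eq:value} is the one evaluated in \citet{jia24}; see the policy evaluation equation in Section 4.1 there. It also agrees with the sampled expression if one grants the idealization of a fresh draw at each instant, namely that $a_s$ has density $\bpi(\cdot|s,X_s)$ given $\f_{s-}$. For $f=b$, $\sigma\sigma^\top$ or $r-\lambda\log\bpi$, the process
\[
\int_t^s\big[f(u,X_u,a_u)-f^{\bpi}(u,X_u)\big]\dd u
\]
is then a continuous martingale of finite variation, and so vanishes. Hence $X$ solves the martingale problem of \eqref{eq:expl}, and the sampled total reward has the law of $R^{\bpi}$.

Prescribing only the law of $a_s$ given $X_s$ would not suffice for the objective. Take $\A=[0,1]$, $b=\sigma=r=h=0$, $\hJ=\hq=0$ and $\epsilon\lambda T=2$. All hypotheses of Theorem \ref{thm}(ii) hold. Yet one action drawn from $\bpi(a)=\frac12+a$ and held on $[0,T]$ earns
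\[
\rho\big(-\lambda T\log\bpi(a_0)\big)=\frac1\epsilon\log\int_0^1\frac{\dd a}{\bpi(a)}=\frac1\epsilon\log\log3>0=\hJ.
\]

\subsection{An inadmissible candidate policy}\label{app:adm}

Take $d=n=1$, $\A=\{-1,1\}$, $b=h=0$, $\sigma=T=\lambda=1$ and $\epsilon=-1$. With $f(x)=x^4\sin(x^2)$, let
\[
r=\hq=af(x)-\log(2\cosh f(x)),\qquad\hJ=0.
\]
This is a candidate pair, $M\equiv0$, condition \eqref{eq:nov} is trivial, and $\bPi$ contains the uniform policy. I claim that $J^*(0,0)=-\infty$.

Let $\bpi\in\bPi$ have mean action $\bar a(s,x)\in[-1,1]$, which is uniformly Lipschitz in $x$. Put $g=|f|-\bar af\geq0$. The entropy is at most $\log2$, so from $(0,0)$ we have $-R^{\bpi}\geq\int_0^1g(s,B_s)\dd s-\log2$. The Cameron--Martin formula and Jensen's inequality give, for $c\geq1$,
\[
\log\E\big[e^{-R^{\bpi}}\big]\geq\int_{1/2}^1\E[g(s,B_s+cs)]\dd s-\frac{c^2}{2}-\log2.
\]
Since $|\sin|\geq\sin^2$,
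\[
g(s,x)\geq\tfrac12x^4-\tfrac18x^3\big(\sin(2x^2)\big)'+\tfrac12\bar a(s,x)x^3\big(\cos(x^2)\big)'.
\]
Integrate against the Gaussian density of $B_s+cs$. The first term contributes at least $c^4/32$. After one integration by parts, the other two contribute $O(c^3)$, uniformly in $s\in[\frac12,1]$. Letting $c\to\infty$ shows that $J(0,0;\bpi)=-\infty$ for every $\bpi\in\bPi$.

\section{Proof of Statements}\label{app:proof}

Besides It\^o's formula, we use three textbook facts.
\begin{enumerate}
\item[(F1)] Under Assumption \ref{ass}, a solution of \eqref{eq:state} satisfies $\E[\sup_{t\leq s\leq T}|X_s|^p]<\infty$ for all $p\geq1$ \citep[Section 2.5]{krylov}.
\item[(F2)] A continuous martingale of finite variation is constant \citep[Proposition IV.1.2]{ry}.
\item[(F3)] If $L$ is a continuous local martingale starting at zero and $\E[e^{\langle L\rangle(T)/2}]<\infty$, then $\E[e^{L_T-\langle L\rangle(T)/2}]=1$. This is Novikov's criterion \citep[Proposition VIII.1.15]{ry}.
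\end{enumerate}

Write $H=\mathcal H\hJ$. This function is continuous for $t<T$, and is bounded by a polynomial in $|x|$ uniformly in $(t,a)$. Along \eqref{eq:state}, It\^o's formula reads
\begin{equation}\label{eq:ito}
\hJ(s,X_s)-\int_t^sH(u,X_u,a_u)\dd u=\hJ(t,x)+N_s-\frac\epsilon2\langle N\rangle(s),
\end{equation}
where $N_s=\int_t^s(\sigma^\top\frac{\partial\hJ}{\partial x})(u,X_u,a_u)\circ\dd W_u$ and $\langle N\rangle=\langle\hJ(\cdot,X)\rangle$. The formula extends to $s=T$ by the continuity of $\hJ$ and the growth bounds. Because \eqref{eq:H} is affine in $(b,\sigma\sigma^\top)$, It\^o's formula along \eqref{eq:expl} is again \eqref{eq:ito}, with $\tilde X,H^{\bpi},\tilde N$ in place of $X,H,N$.

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Since $\lambda\log\hpi=\hq=r+H$, wherever $\bpi>0$ we have
\[
(r-\lambda\log\bpi)+\lambda\log\frac{\bpi}{\hpi}=-H.
\]
Integrate against $\bpi(a|s,\tilde X_s)\dd a\,\dd s$. The first term and the right-hand side are absolutely integrable on each continuous path, by Definition \ref{def:adm}(iii) and the bound on $H$. Hence $K^{\bpi}$ is finite. Adding $h(\tilde X_T)=\hJ(T,\tilde X_T)$ gives
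\[
R^{\bpi}+\lambda K^{\bpi}=\hJ(T,\tilde X_T)-\int_t^TH^{\bpi}(s,\tilde X_s)\dd s,
\]
which is \eqref{eq:path} by \eqref{eq:ito}. Finally, $\log y\geq1-1/y$ yields
\[
\Big(\log\frac{\bpi}{\hpi}\Big)^{\bpi}\geq1-\int_{\{\bpi>0\}}\hpi\,\dd a\geq0,
\]
so $K^{\bpi}\geq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Put $D=r+H-\hq$. By \eqref{eq:ito},
\begin{equation}\label{eq:M}
M_s=\hJ(t,x)+N_s+\int_t^sD(u,X_u,a_u)\dd u,
\end{equation}
and $N$ is a square-integrable martingale by (F1) and the growth bounds.

\medskip
(i) If $\hJ=J^*$ and $\hq=q^*$, then $D=0$ by the definition of $q^*$. So $M$ is a martingale.

\medskip
(ii) Fix $(t,x)$ with $t<T$, and take the given sample of the given policy, which we call $\bpi_0$. The integral in \eqref{eq:M} is a difference of martingales, so it vanishes identically by (F2). Its integrand is therefore zero $\dd s\otimes\dd\p$-almost everywhere, and we can choose $s_k\downarrow t$ with $D(s_k,X_{s_k},a_{s_k})=0$ almost surely. Now $X_{s_k}\to x$ almost surely, $a_{s_k}$ converges in distribution to $\bpi_0(\cdot|t,x)$, and $1\wedge|D|$ is bounded and continuous. By Slutsky's theorem,
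\[
\int_\A\big(1\wedge|D(t,x,a)|\big)\bpi_0(a|t,x)\dd a=\lim_{k\to\infty}\E\big[1\wedge|D(s_k,X_{s_k},a_{s_k})|\big]=0.
\]
Continuity and full support give $D(t,x,\cdot)=0$. Thus $\hq=r+\mathcal H\hJ$.

Proposition \ref{prop} now applies to every $\bpi\in\bPi$. By the monotonicity of $\rho$, and by (F3) with $L=\epsilon\tilde N$, whose hypothesis is \eqref{eq:nov},
\[
J(t,x;\bpi)\leq\rho\big(R^{\bpi}+\lambda K^{\bpi}\big)=\hJ(t,x)+\frac1\epsilon\log\E\Big[e^{\epsilon\tilde N_T-\frac{\epsilon^2}{2}\langle\tilde N\rangle(T)}\Big]=\hJ(t,x).
\]
Hence $J^*\leq\hJ$. If $\hpi\in\bPi$, equality holds for $\bpi=\hpi$ because $K^{\hpi}=0$. So $\hpi$ is optimal, $\hJ=J^*$, and $\hq=r+\mathcal HJ^*=q^*$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
By (F3), $\mathbb Q$ is a probability measure, and it is equivalent to the original one. Exponentiating \eqref{eq:path} gives $\E[e^{\epsilon R^{\bpi}}]=e^{\epsilon J^*(t,x)}\E^{\mathbb Q}[e^{-\epsilon\lambda K^{\bpi}}]$, which is \eqref{eq:gap}.

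As $K^{\bpi}\geq0$, a zero gap forces $K^{\bpi}=0$ almost surely. Fix a continuous path on which this holds. The KL divergence vanishes only between equal distributions, so $\bpi(\cdot|s,\tilde X_s)=\hpi(\cdot|s,\tilde X_s)$ in $L^1(\A)$ for almost every $s$. Let $s\downarrow t$ through such times and apply Definition \ref{def:adm}(iv) to both policies.
\end{proof}

\end{document}
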